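# Self-Tuned M-IHS: Reading the Momentum Parameters off the Sketch for Every Sketch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The Momentum Iterative Hessian Sketch (M-IHS) for regularized Least Squares (LS) problems is tuned by the ratio of the statistical dimension to the sketch size. Its analysis asks for an overestimate of this ratio. Its implementation uses the ratio $\hat\beta$ of the *sketched* matrix, which is biased downward. We determine the effect of this substitution for Gaussian sketches. The main tool is a finite-sample comparison of the sketched Hessian with a Wishart matrix whose dimension is read off the sketch. It yields a computable tuning rule that converges with high probability for every problem and every sketch size, including sizes far below the statistical dimension. For large sketches with $\hat\beta$ bounded away from one, the worst-case rate of the unmodified rule is exactly $\max\{\hat\beta^{1/2},\ \hat\beta(2-\hat\beta)\}$. Estimating the statistical dimension from a doubly sketched matrix is shown to be unsafe: it can cause divergence once the estimated ratio exceeds the sharp threshold $0.604\ldots$

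## 1 Introduction

We study randomized solvers for the regularized LS problem

$$x^*=\operatorname*{argmin}_x f(x),\qquad f(x)=\tfrac12\|Ax-b\|^2+\tfrac\lambda2\|x\|^2,$$

where $A\in\mathbb R^{n\times d}$ and $\lambda>0$. Given a sketching matrix $S\in\mathbb R^{m\times n}$, the Hessian and the sketched Hessian are

$$H=A^TA+\lambda I,\qquad H_S=A^TS^TSA+\lambda I.$$

The M-IHS of Ozaslan, Pilanci and Arikan [1] adds the Heavy Ball Acceleration [2] to the Iterative Hessian Sketch [3]:

$$x^{i+1}=x^i-\alpha H_S^{-1}\nabla f(x^i)+\beta(x^i-x^{i-1}),\qquad \alpha=(1-\beta)^2.\tag{1}$$

Unlike the Conjugate Gradient method, this iteration does not adapt its coefficients through inner products. That suits distributed computation, but $\beta$ must be fixed in advance, and too small a value causes divergence.

Without regularization, the Marchenko Pastur Law (MPL) gives the choice $\beta=d/m$, which is asymptotically optimal for Gaussian sketches [4]. With regularization, [1] replaces $d$ by the statistical dimension

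$$\mathbf{sd}_\lambda(A)=\operatorname{tr}\big(A(A^TA+\lambda I)^{-1}A^T\big),$$

and predicts the rate $\sqrt{\mathbf{sd}_\lambda(A)/m}$ by rounding the Tikhonov filtering coefficients to zero or one. Lacotte and Pilanci [5] proved a bound of this form for Gaussian sketches whose size is a sufficiently large multiple of the statistical dimension. Since that dimension is unknown, the adaptive methods of [5, 6] monitor the iterations and draw a larger sketch when progress is poor.

The implementation in [1, Section 3.3] takes a cheaper route. It applies a trace estimator to $SA$, so the quantity that it estimates is

$$\hat\beta=\mathbf{sd}_\lambda(SA)/m.$$

The justification given there covers overestimates of $\mathbf{sd}_\lambda(A)$. However, concavity gives $\mathbb E\,\mathbf{sd}_\lambda(SA)\le\mathbf{sd}_\lambda(A)$, and the ratio of the two sides can be arbitrarily small. Indeed, $\hat\beta<1$ no matter how small the sketch is. This raises our question: *does the M-IHS converge when it is tuned by its own sketch, and how fast?*

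The relation between the two statistical dimensions is the Marchenko Pastur equation. It has been used to describe and correct the bias of sketched inverses [7, 8], and Romanov, Zhang and Pilanci [9] use it to select the sketch size and the regularization from the sketched spectrum. Sketch sizes below the statistical dimension are also the subject of the recent preprint [10]. The equation concerns traces, whereas the stability of (1) is decided by one extreme eigenvalue. We are not aware of an earlier sharp bound on that eigenvalue in terms of the observed $\hat\beta$, without assumptions on $m$.

## 2 Contributions

Theorem 1 compares any sketched regularized problem with an unregularized one whose dimension is determined by the sketch. Its proof combines a determinantal expansion of the regularized inverse, known from Mutný, Dereziński and Krause [11], with the positive dependence of Wishart eigenvalues, due to Dykstra and Hewett [12].

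Theorem 2 turns the comparison into a computable bound $H_S\succeq\ell H$ that is valid for all $A$, $\lambda$ and $m$. The number $\ell$ approaches the best possible value $(1-\hat\beta^{1/2})^2$ as soon as $m-\mathbf{sd}_\lambda(SA)$ is large compared with a logarithm. In contrast to [1, 5, 6], the resulting convergence guarantee needs neither knowledge of $\mathbf{sd}_\lambda(A)$, nor a lower bound on $m$, nor a second sketch.

Theorem 3 gives the exact worst-case rate of the rule $\beta=\hat\beta$. The rate equals $\hat\beta^{1/2}$ for all problems if and only if $\hat\beta^{1/2}\le(\sqrt5-1)/2$. In this range the biased estimate is asymptotically at least as good as the true statistical dimension. Theorem 4 finds the threshold at which the further suggestion of [1], to use the doubly sketched matrix, breaks down.

## 3 The self-tuned M-IHS for the regularized LS problems

Throughout, $S$ has independent $\mathcal N(0,1/m)$ entries, systems with $H_S$ are solved exactly, and $\|\cdot\|$ is the Euclidean or spectral norm. Replacing $A$ by $A^T$ gives the same results for the Dual M-IHS of [1].

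Let $t_{\min}$ and $t_{\max}$ be the extreme eigenvalues of $H^{-1}H_S$. Along an eigenvector with eigenvalue $t$, the error in (1) follows a recurrence with characteristic polynomial

$$\zeta^2-(1+\beta-\alpha/t)\zeta+\beta.\tag{2}$$

The *rate* $R$ is the largest modulus of a root over all eigenvalues $t$. For $0<\beta<1$ and $\alpha=(1-\beta)^2$, the quadratic formula gives three facts.

- We have $R\ge\sqrt\beta$, with equality exactly when every $t$ lies in $[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$.
- For $t$ above this interval, the larger root increases with $t$ and stays below one.
- We have $R<1$ if $t_{\min}>t_0(\beta)$ and $R>1$ if $t_{\min}<t_0(\beta)$, where

$$t_0(\beta)=\frac{(1-\beta)^2}{2(1+\beta)}<(1-\sqrt\beta)^2.\tag{3}$$

Let $A=U\Sigma V^T$ be the compact SVD, of rank $r\ge1$, and define

$$G=SU,\qquad M=G^TG,\qquad \Lambda=\lambda\Sigma^{-2},\qquad Q=(M+\Lambda)^{-1}.$$

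The entries of $G$ are independent $\mathcal N(0,1/m)$, and $AH_S^{-1}A^T=UQU^T$. If $\mu$ is the largest eigenvalue of $Q(I+\Lambda)$, then $t_{\min}\ge\min(1,1/\mu)$.

Let $\hat f_1,\dots,\hat f_r$ be the eigenvalues of $Q^{1/2}MQ^{1/2}$. The nonzero ones are the filtering coefficients $\hat\sigma_i^2/(\hat\sigma_i^2+\lambda)$ of $SA$. Given $S$, let $N=\sum_iN_i$ be a sum of independent Bernoulli variables with means $\hat f_i$, and put

$$\pi_k=\mathbb P(N<k\mid S).$$

The conditional mean of $N$ is $\mathbf{sd}_\lambda(SA)$. Thus $\pi_k$ is computable from the sketch, and it is close to one when $k$ is somewhat larger than $\mathbf{sd}_\lambda(SA)$. Finally, let $Z_k=\|(G_k^TG_k)^{-1}\|$, where $G_k$ is an $m\times k$ matrix with independent $\mathcal N(0,1/m)$ entries.

**Theorem 1.** *For every $A$, every $\lambda>0$ and all $1\le k\le m$, the following hold.*

*(i) For every nonnegative, nondecreasing, convex function $\phi$ on $[0,\infty)$,*

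$$\mathbb E\,\phi\big(\pi_k\|AH_S^{-1}A^T\|\big)\le\mathbb E\,\phi(Z_k).$$

*(ii) For every $p\ge1$, with $\omega=\max(1,M_{11},\dots,M_{rr})$,*

$$\mathbb E\,(\pi_k\mu/\omega)^p\le r\,\mathbb E Z_k^p.$$

Part (i) is sharp up to one column. If $A$ has rank $k-1$ and $\lambda\to0$, its left side tends to $\mathbb E\phi(Z_{k-1})$.

*Proof.* Given $G$, draw a subset $T\subseteq\{1,\dots,r\}$ with probability

$$\mathbb P(T\mid G)=\frac{\det M_T\,\det\Lambda_{T^c}}{\det(M+\Lambda)},$$

where subscripts denote principal submatrices. These probabilities sum to one by the expansion of $\det(M+\Lambda)$ in principal minors. Almost surely, $M_T$ is invertible whenever $|T|\le m$. Set $X_T=\|M_T^{-1}\|$ if $1\le|T|\le k$, and $X_T=0$ otherwise.

**A truncated expansion of the inverse.** We claim that for every vector $v$,

$$\pi_k\,v^TQv\le\mathbb E\big[\mathbf 1_{\{1\le|T|\le k\}}\,v_T^TM_T^{-1}v_T\mid G\big]\le\mathbb E\big[X_T\|v_T\|^2\mid G\big].\tag{4}$$

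Let $e_i$ be orthonormal eigenvectors of $Q^{1/2}MQ^{1/2}$. Differentiate $\det(\theta M+\Lambda+\eta vv^T)/\det(M+\Lambda)$ at $\eta=0$, once through principal minors and once in the basis $e_i$. This gives an identity of polynomials in $\theta$:

$$\sum_{T\ne\emptyset}\theta^{|T|-1}\frac{v_T^T\operatorname{adj}(M_T)v_T\,\det\Lambda_{T^c}}{\det(M+\Lambda)}=\sum_i(e_i^TQ^{1/2}v)^2\prod_{l\ne i}(1-\hat f_l+\theta\hat f_l).$$

Add the coefficients of $1,\theta,\dots,\theta^{k-1}$. The left side gives the middle term of (4). The right side gives

$$\sum_i(e_i^TQ^{1/2}v)^2\,\mathbb P(N-N_i<k\mid S)\ge\pi_k\,v^TQv.$$

This proves (4).

**The selection favors large eigenvalues.** We claim that for every fixed set $T$ and every nonnegative nondecreasing $\phi$,

$$\mathbb E\big[\phi(X_T)\,\mathbb P(T\mid G)\big]\le\mathbb P(T)\,\mathbb E\phi(Z_k).\tag{5}$$

This is immediate when $X_T=0$, so let $j=|T|\in[1,k]$. Let $G_T$ consist of the columns indexed by $T$, and put

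$$K=(I+G_{T^c}\Lambda_{T^c}^{-1}G_{T^c}^T)^{-1}.$$

A Schur complement gives

$$\det(M+\Lambda)=\det(M_{T^c}+\Lambda_{T^c})\,\det(\Lambda_T+G_T^TKG_T).$$

By rotational invariance, we may write $G_T=O\,\Xi^{1/2}O'$ with three independent factors that are also independent of $G_{T^c}$. Here $O$ is a uniform $m\times j$ matrix with orthonormal columns, $O'$ is a uniform orthogonal matrix, and $\Xi$ is diagonal with the ordered eigenvalues $\xi_1\ge\dots\ge\xi_j$ of $M_T$. Then

$$\mathbb P(T\mid G)=\frac{\det\Lambda_{T^c}}{\det(M_{T^c}+\Lambda_{T^c})}\cdot\frac1{\det(Y+O^TKO)},\qquad Y=\Xi^{-1/2}O'\Lambda_TO'^T\Xi^{-1/2}.$$

The law of $O^TKO$ is invariant under orthogonal conjugation. Hence the average of the last factor over $O$ depends on $Y$ only through its eigenvalues, and it is nonincreasing in each of them. These are also the eigenvalues of $\Lambda_T^{1/2}O'^T\Xi^{-1}O'\Lambda_T^{1/2}$, so they are nonincreasing in each $\xi_i$. Therefore

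$$\Psi(\xi)=\mathbb E\big[\mathbb P(T\mid G)\mid\xi\big]$$

is nondecreasing in every coordinate.

The ordered eigenvalues of a Wishart matrix with identity covariance are associated [12]: any two bounded, coordinatewise nondecreasing functions of them have nonnegative covariance. This is the FKG inequality for their density, which is proportional to

$$\prod_i\xi_i^{(m-j-1)/2}e^{-m\xi_i/2}\prod_{i<l}(\xi_i-\xi_l)_+.\tag{6}$$

Since $\phi(1/\xi_j)$ is nonincreasing, we obtain, truncating $\phi$ if necessary,

$$\mathbb E[\phi(1/\xi_j)\Psi(\xi)]\le\mathbb E\phi(Z_j)\,\mathbb P(T).$$

Adding columns can only decrease the smallest singular value, so $\mathbb E\phi(Z_j)\le\mathbb E\phi(Z_k)$. This proves (5).

**The proof of (i).** By (4), $\pi_k\|Q\|\le\mathbb E[X_T\mid G]$. Apply Jensen's inequality and sum (5) over $T$.

**The proof of (ii).** Let $c_j=\mathbb E[X_T\mathbf 1_{\{j\in T\}}\mid G]$. By (4), $\pi_kQ\preceq\operatorname{diag}(c_j)$, so

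$$\pi_k\mu\le\max_j(1+\Lambda_j)c_j.$$

The inclusion probabilities satisfy

$$\nu_j:=\mathbb P(j\in T\mid G)=1-\Lambda_jQ_{jj}\le\frac{M_{jj}}{M_{jj}+\Lambda_j}.$$

Thus $(1+\Lambda_j)\nu_j\le\omega$. Since $\mathbb EM_{jj}=1$, concavity also gives $(1+\Lambda_j)\mathbb P(j\in T)\le1$. Hölder's inequality yields $c_j^p\le\nu_j^{p-1}\mathbb E[X_T^p\mathbf 1_{\{j\in T\}}\mid G]$. Summing (5) over the sets that contain $j$, we conclude that

$$\mathbb E\big((1+\Lambda_j)c_j/\omega\big)^p\le(1+\Lambda_j)\,\mathbb E\big[X_T^p\mathbf 1_{\{j\in T\}}\big]\le\mathbb EZ_k^p.$$

Summation over $j$ completes the proof. ∎

### 3.1 A tuning rule for every sketch size

Write

$$D=m-\mathbf{sd}_\lambda(SA)=m(1-\hat\beta)>0.$$

The first lemma below is used when $D$ is large, and the second when it is small.

**Lemma 1.** *For positive integers $k,p$ with $k+3p<m$,*

$$\mathbb EZ_k^p\le k\Big(1-\sqrt{(k+3p)/m}\Big)^{-2p}.$$

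*Proof.* The singular values of $\sqrt m\,G_k$ are distributed as those of a $k\times k$ bidiagonal matrix $B$ with independent entries [13]. Its diagonal entries $\chi_i$ are chi variables with $m-i+1$ degrees of freedom. Its subdiagonal entries are $-\chi_i'$, where $\chi_i'$ has $k-i$ degrees of freedom.

Every nonzero entry of $B^{-1}$ is a product of distinct factors $1/\chi_i$ and $\chi_i'$. Hence $\operatorname{tr}(BB^T)^{-p}$ is a polynomial in these factors, with nonnegative coefficients and degree at most $2p$ in each. Only even powers occur, because changing the sign of an entry of $B$ preserves its singular values.

For $l\le p$, the moments of the chi-square law satisfy

$$\mathbb E\chi_i^{-2l}\le(m-i+1-2p)^{-l},\qquad\mathbb E(\chi_i')^{2l}\le(k-i+p)^l.$$

Therefore $\mathbb E\operatorname{tr}(BB^T)^{-p}\le\operatorname{tr}(\bar B\bar B^T)^{-p}$, where $\bar B$ has the deterministic entries $\sqrt{m-i+1-2p}$ and $-\sqrt{k-i+p}$. For every unit vector $v$,

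$$\|\bar Bv\|\ge v^T\bar Bv\ge\min_i\Big(\sqrt{m-i+1-2p}-\sqrt{k-i+1+p}\Big)\ge\sqrt m-\sqrt{k+3p}.$$

The claim follows from $\mathbb EZ_k^p\le m^p\,\mathbb E\operatorname{tr}(BB^T)^{-p}$. ∎

**Lemma 2.** *For every $x>0$, $\ \mathbb P(D\operatorname{tr}Q\ge m^2x)\le28/\sqrt x$.*

*Proof.* Let $P=I-GQG^T$, so that $\operatorname{tr}P=D$. Let $g^T$ be the first row of $G$. The matrix $Q'=(M-gg^T+\Lambda)^{-1}\succeq Q$ is independent of $g$, and $P_{11}=1/(1+g^TQ'g)$. Hence

$$P_{11}\operatorname{tr}Q\le m/\Gamma,\qquad\Gamma=m\,g^TQ'g/\operatorname{tr}Q'.$$

Given $Q'$, the variable $\Gamma$ is a convex combination of independent squared standard normals. Thus $\mathbb Ee^{-\theta\Gamma}\le(1+2\theta)^{-1/2}$, and the choice $\theta=1/(2y)$ gives $\mathbb P(\Gamma\le y)\le\sqrt{ey}$. It follows that

$$\mathbb P(P_{11}\operatorname{tr}Q\ge mx/2)\le\sqrt{2e/x}.$$

Given $M$, the spectrum of $P$ is fixed and its law is invariant under orthogonal conjugation. So $P_{11}$ has conditional mean $D/m$ and conditional second moment at most $3(D/m)^2$. By the Paley–Zygmund inequality, $P_{11}\ge D/(2m)$ with conditional probability at least $1/12$. Since $D\operatorname{tr}Q$ is a function of $M$, the probability in the lemma is at most $12\sqrt{2e/x}$. ∎

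**Theorem 2.** *Let $A$, $\lambda>0$, $m\ge1$ and $\delta\in(0,1)$ be arbitrary. Put $L=\log(3dm^3/\delta)$ and $\epsilon=\sqrt{L/D}$, and compute from the sketch*

$$\ell=\begin{cases}e^{-4\epsilon}\Big(1-\sqrt{\hat\beta+6\epsilon(1-\hat\beta)}\Big)^2,&\epsilon\le1/12,\\[4pt]\delta^2D/(8000\,m^2),&\epsilon>1/12.\end{cases}$$

*With probability at least $1-\delta$, we have $H_S\succeq\ell H$. On this event, the M-IHS with $\beta=(1-\sqrt\ell)^2$ converges for every $b$ and every initialization. Moreover, with an absolute implied constant,*

$$\ell=\big(1-O(\sqrt\epsilon)\big)\big(1-\hat\beta^{1/2}\big)^2\qquad\text{as }\epsilon\to0.\tag{7}$$

*Proof.* We use three events, each of which fails with probability at most $\delta/3$.

First, Theorem 1(ii), Lemma 1 and Markov's inequality give

$$\mu\le\frac{\omega\,e^{L/p}}{\pi_k}\Big(1-\sqrt{(k+3p)/m}\Big)^{-2}\tag{8}$$

simultaneously for all positive integers $k,p$ with $k+3p<m$. Indeed, there are at most $m^2$ such pairs, and each fails with probability at most $rme^{-L}$.

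Second, Gaussian concentration for the column norms of $G$ gives

$$\omega\le\big(1+\sqrt{2L/m}\big)^2\le e^{2\sqrt2\,\epsilon}.$$

Third, Lemma 2 gives $\operatorname{tr}Q\le(84/\delta)^2m^2/D$.

Suppose that $\epsilon>1/12$. Since $Q^{1/2}\Lambda Q^{1/2}\preceq I$, the third event gives $\mu\le1+\operatorname{tr}Q\le1/\ell$.

Suppose instead that $\epsilon\le1/12$. In (8), choose $p=\lceil\epsilon D\rceil$ and $k=\lceil m\hat\beta\rceil+2p$. Then $L/p\le\epsilon$. Since $\epsilon D=L/\epsilon\ge12$, we also have

$$k+3p\le m\hat\beta+6\epsilon D<m.$$

Given $S$, the variable $m-N$ is a sum of $m$ independent Bernoulli variables with total mean $D$. Chernoff's bound gives

$$\pi_k\ge1-e^{-(2p)^2/(2D)}\ge1-e^{-2L}\ge e^{-\epsilon/8},$$

where the last step uses $e^{-2L}\le1/(9m^6)$ and $\epsilon\ge m^{-1/2}$. As $2\sqrt2+1+1/8<4$, inequality (8) again gives $\mu\le1/\ell$.

In both cases $t_{\min}\ge\ell=(1-\sqrt\beta)^2$, and convergence follows from (3). Finally, the identity $1-\sqrt x=(1-x)/(1+\sqrt x)$ gives

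$$\frac{\ell}{(1-\hat\beta^{1/2})^2}=e^{-4\epsilon}(1-6\epsilon)^2\left(\frac{1+\hat\beta^{1/2}}{1+\sqrt{\hat\beta+6\epsilon(1-\hat\beta)}}\right)^2,\tag{9}$$

which proves (7). ∎

The rule of Theorem 2 therefore tends to $\beta=\hat\beta$ as $D/L$ grows. The correction is needed only in a narrow range of $D$.

**Corollary 1.** *There is an absolute constant $C$ such that, on the event of Theorem 2, the M-IHS with $\beta=\hat\beta$ converges whenever $D\ge Cm^{4/5}L^{1/5}$ or $D\le\delta^2/4000$.*

*Proof.* In the second case, $\ell\ge D^2/(2m^2)>t_0(\hat\beta)$. In the first case, $\epsilon\le C^{-5/2}(D/m)^2$, while the available margin is

$$\frac{(1-\hat\beta^{1/2})^2}{t_0(\hat\beta)}=1+\frac{(1-\hat\beta)^2}{(1+\hat\beta^{1/2})^4}\ge1+\frac{(D/m)^2}{16}.$$

If $\hat\beta\ge1/2$, the ratio (9) is $1-O(\epsilon)$. If $\hat\beta<1/2$, it is $1-O(\sqrt\epsilon)$ and $D/m>1/2$. For large $C$, both cases give $\ell>t_0(\hat\beta)$. ∎

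**Remark 1.** Some correction is necessary. Take $m\ge2$, $A=I_{m-1}$ and $\lambda\to0$, so that $\hat\beta\to1-1/m$. Shifting all variables in (6) shows that $\mathbb P(t_{\min}>t)\to e^{-m(m-1)t/2}$. By (3), the rule $\beta=\hat\beta$ is unstable with limiting probability $1-e^{-(m-1)/(8m-4)}$, which is about $0.12$ for large $m$.

### 3.2 The exact convergence rate

We now consider sequences of problems with $m\to\infty$. The data $A,\lambda,n,d$ may depend on $m$ arbitrarily, and random limits are in probability. Fix $\beta_0\in(0,1)$ and write

$$s=\sqrt{\beta_0},\qquad\gamma=1-\beta_0.$$

The next lemma is the Marchenko Pastur equation discussed in [7, 8, 9]. Appendix A proves it in the form needed here.

**Lemma 3.** *We have $\hat\beta\to\beta_0$ if and only if $\mathbf{sd}_{\lambda/\gamma}(A)/m\to\beta_0$.*

The sketch thus reports the statistical dimension at a larger regularization parameter. The following lemma determines what this information implies at $\lambda$. As in [5], the bounds come from Gaussian comparison.

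**Lemma 4.** *Suppose that $\mathbf{sd}_{a\lambda}(A)/m\to\beta_0$ for a fixed $a>1$. Let $\tau_-<0<\tau_+$ be the roots of*

$$\tau^2-a\beta_0\tau-\frac{a^2\beta_0}{a-1},\tag{10}$$

*and define*

$$t_\pm=\begin{cases}(1\pm s)^2,&(a-1)(1\pm s)\le1,\\1+\tau_\pm,&\text{otherwise}.\end{cases}$$

*Then $t_{\min}\ge t_--o_P(1)$ and $t_{\max}\le t_++o_P(1)$. Each bound is attained by a sequence of multiples of identity matrices that satisfies the hypothesis.*

*Proof.* The ellipsoid $\mathcal E=\{Ax:\|Ax\|^2+a\lambda\|x\|^2\le1\}$ has radius at most one and Gaussian width at most $\sqrt{\mathbf{sd}_{a\lambda}(A)}$. For $v\in\mathcal E$ and unit vectors $u\in\mathbb R^m$, compare the processes

$$\sqrt m\,u^TSv+g_0\|v\|\qquad\text{and}\qquad\|v\|\,g^Tu+h^Tv,$$

where $g_0,g,h$ are independent standard Gaussians. The first covariance minus the second equals

$$(1-u^Tu')(\|v\|\|v'\|-v^Tv')\ge0,$$

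and it vanishes when $v=v'$. Subtract $\sqrt m\|v\|$ from both processes. Slepian's inequality for the maximum and Gordon's inequality for the min-max [14] give, for either sign,

$$\mathbb E\sup_{v\in\mathcal E}\pm(\|Sv\|-\|v\|)\le\frac{\sqrt{\mathbf{sd}_{a\lambda}(A)}+\mathbb E\big|\|g\|-\sqrt m\big|}{\sqrt m}=s+o(1).$$

Both suprema are $m^{-1/2}$-Lipschitz functions of $\sqrt m\,S$, so they concentrate.

Normalize $x^THx=1$, and put $y=\|Ax\|$ and $z=\sqrt{y^2+a(1-y^2)}$. Uniformly in $x$,

$$1-y^2+(y-sz)_+^2-o_P(1)\le x^TH_Sx\le1-y^2+(y+sz)^2+o_P(1).\tag{11}$$

To optimize these bounds, set $w=\pm sz/y$ and $c=(a-1)\beta_0$. Then $|w|\ge s$ and $y^2=a\beta_0/(w^2+c)$, with $y=0$ as a limiting case. For $w\ge-1$, the two bounds take the form $1+\psi(w)$, where

$$\psi(w)=a\beta_0\,\frac{w^2+2w}{w^2+c}.$$

For $w<-1$, the lower bound is $1-y^2$, which exceeds its value at $w=-1$.

The derivative $\psi'$ has the sign of $c(1+w)-w^2$. Its zeros are $w_-\in(-1,0)$ and $w_+>0$, and

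$$\psi(w_\pm)=\frac{aw_\pm}{a-1}=\tau_\pm.$$

So the maximum over $w\ge s$ is at $\max(s,w_+)$, and the minimum over $w\le-s$ is at $\min(-s,w_-)$. The optimum is at $\pm s$ exactly when $(a-1)(1\pm s)\le1$, and $1+\psi(\pm s)=(1\pm s)^2$. This proves the bounds.

For attainment, take the optimal $w$ and the corresponding $y$ and $z$. Let $A=\sigma I_d$, with $d/m\to w^2$ and $\sigma^2/(\sigma^2+\lambda)\to y^2$. Then $\mathbf{sd}_{a\lambda}(A)/m\to w^2y^2/z^2=\beta_0$. The extreme eigenvalues of $S^TS$ tend to $(1\pm|w|)_+^2$ [15], which gives equality in the relevant side of (11). ∎

**Theorem 3.** *Suppose that $\hat\beta\to\beta_0\in(0,1)$. The rate of the M-IHS with $\beta=\hat\beta$ satisfies*

$$\sqrt{\beta_0}-o_P(1)\le R\le\max\big\{\sqrt{\beta_0},\ \beta_0(2-\beta_0)\big\}+o_P(1).$$

*For every $\beta_0$, the upper bound is attained by some sequence of problems. In particular, the method converges with probability tending to one, and $R\to\sqrt{\beta_0}$ for all such sequences if and only if $\sqrt{\beta_0}\le(\sqrt5-1)/2$.*

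*Proof.* By Lemma 3, Lemma 4 applies with $a=1/\gamma$, and its extremal sequences satisfy $\hat\beta\to\beta_0$. Here $(a-1)(1\pm s)=s^2/(1\mp s)$, and the roots of (10) are $-1$ and $1/\gamma$. Hence

$$t_-=(1-s)^2,\qquad t_+=\begin{cases}(1+s)^2,&s^2+s\le1,\\1+1/\gamma,&s^2+s>1.\end{cases}\tag{12}$$

If $s^2+s\le1$, the roots of (2) have modulus $s$ throughout $[t_-,t_+]$. Otherwise the worst eigenvalue is $t_+$, at which (2) factors as

$$\big(\zeta-(1-\gamma^2)\big)\Big(\zeta-\frac1{1+\gamma}\Big).$$

The product of these roots is $s^2$. Also $1-\gamma^2=\beta_0(2-\beta_0)$, and

$$\beta_0(2-\beta_0)-s=s(1-s)(s^2+s-1).$$

So $\beta_0(2-\beta_0)$ exceeds $s$ exactly when $s^2+s>1$, and it is then the larger root. Continuity of the roots in $(\beta,t)$ completes the proof. ∎

**Corollary 2.** *Among all rules that choose both Heavy Ball parameters as continuous functions of $\hat\beta$, the smallest worst-case limiting rate is*

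$$\frac{\sqrt{t_+}-\sqrt{t_-}}{\sqrt{t_+}+\sqrt{t_-}},$$

*with $t_\pm$ as in (12). For $s\le(\sqrt5-1)/2$ this equals $s$, so the rule $\beta=\hat\beta$ is optimal among them.*

*Proof.* For fixed $\alpha,\beta$, the larger root modulus of (2) is nondecreasing in $|1+\beta-\alpha/t|$. Its maximum over $[t_-,t_+]$ is therefore at an endpoint, and both endpoints occur for problems with $\hat\beta\to\beta_0$. The minimum of this maximum over $\alpha,\beta$ is Polyak's rate [2]. ∎

**Remark 2.** With exact solves, one sample of the Hutchinson estimator in [1] has conditional mean $\mathbf{sd}_\lambda(SA)$ and conditional variance at most $2\sum_i\hat f_i^2\le2m$. Its error is $o_P(m)$, so Theorem 3 also holds for this estimator.

### 3.3 Tuning from a two-stage sketch

The Primal Dual M-IHS of [1] uses a second sketch $W$, and [1] allows the statistical dimension to be estimated from the doubly sketched matrix. Let $W\in\mathbb R^{m\times d}$ be an independent Gaussian sketch, and put

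$$\tilde\beta=\mathbf{sd}_\lambda(SAW^T)/m.$$

When the inner problems are solved exactly, the outer loop is (1) with $\beta=\tilde\beta$.

**Theorem 4.** *Let $\gamma_*$ be the unique root in $(0,1/2)$ of*

$$F(\gamma)=\gamma^5+5\gamma^4-2\gamma^3-20\gamma^2+18\gamma-4,$$

*and let $\beta_*=1-\gamma_*=0.604\ldots$ Consider (1) with $\beta=\tilde\beta$.*

*(i) If $\tilde\beta\to\beta_0\in(0,\beta_*)$, then $\mathbb P(R<1)\to1$.*

*(ii) For every $\beta_0\in(\beta_*,1)$, there is a sequence of problems with $\tilde\beta\to\beta_0$ and $\mathbb P(R>1)\to1$.*

*Proof.* Apply Lemma 3 to $(SA)^T$ conditionally on $S$, passing to almost surely convergent subsequences. This shows that $\tilde\beta\to\beta_0$ if and only if $\mathbf{sd}_{\lambda/\gamma}(SA)/m\to\beta_0$. A second application shows that this is equivalent to $\mathbf{sd}_{\lambda/\gamma^2}(A)/m\to\beta_0$. Lemma 4 therefore applies with $a=\gamma^{-2}$. By (3), it remains to compare $t_-$ with

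$$t_0=t_0(\beta_0)=\frac{\gamma^2}{4-2\gamma}.$$

The quantity

$$(a-1)(1-s)=\frac{s^2}{1+s}\cdot\frac{2-s^2}{1-s^2}$$

increases with $s$. It is below one at $\beta_0=1/2$ and above one at $\beta_0=3/5$. Hence $t_-=(1-s)^2>t_0$ for $\beta_0\le1/2$, while $t_-=1+\tau_-$ for $\beta_0\ge3/5$.

Since $t_0-1<0$, the difference $1+\tau_--t_0$ has the sign of (10) at $\tau=t_0-1$. That value is

$$(1-t_0)^2+\frac{(1-\gamma)(1-t_0)}{\gamma^2}-\frac1{\gamma^2(1+\gamma)}=\frac{F(\gamma)}{(1+\gamma)(4-2\gamma)^2}.$$

The polynomial $F$ is concave on $[0,1/2]$, with $F(0.395)<0<F(0.396)$ and $F(1/2)>0$. So it is negative on $[0,\gamma_*)$ and positive on $(\gamma_*,1/2]$.

For $1/2<\beta_0<\beta_*$, both possible values of $t_-$ exceed $t_0$, which completes (i). For $\beta_0>\beta_*$, we have $t_-=1+\tau_-<t_0$, and the extremal sequence of Lemma 4 proves (ii). ∎

## 4 Examples and Comparisons

The numbers in this section are evaluations of the limits proved above, not simulations.

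### 4.1 Polynomially decaying singular values

Let $\sigma_i=1/i$ and $d/m\to\infty$, and choose $\lambda$ so that $\mathbf{sd}_\lambda(A)/m\to\rho$. Since $\mathbf{sd}_\lambda(A)\sim\pi/(2\sqrt\lambda)$, Lemma 3 gives $\beta_0=\rho\sqrt{1-\beta_0}$.

| $m/\mathbf{sd}_\lambda(A)$ | $\beta_0$ | Rate with $\beta=\mathbf{sd}_\lambda(A)/m$ | Upper bound of Theorem 3 |
|---|---|---|---|
| 3 | 0.282 | 0.577 | 0.531 |
| 2 | 0.390 | 0.707 | 0.628 |
| 1 | 0.618 | no convergence | 0.854 |
| 1/2 | 0.828 | no convergence | 0.971 |

In every row, the biased estimate gives a faster method than the true statistical dimension.

### 4.2 Divergence with a sketch larger than the rank

Let $A=\sigma I_d$ with $\sigma^2=99\lambda$ and $d/m\to0.8$. The M-IHS tuned by $\hat\beta$ converges by Theorem 3.

The limit of $\tilde\beta$ solves $\beta_0=79.2/(99+(1-\beta_0)^{-2})$, so it lies in $(0.712,\,0.713)$. Then $t_0(\beta_0)>0.024$, whereas

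$$t_{\min}\to0.01+0.99\,(1-\sqrt{0.8})^2<0.022.$$

The M-IHS tuned by $\tilde\beta$ is therefore unstable, even though $m>d$.

## 5 Conclusions

For Gaussian sketches, the statistical dimension of $SA$ controls the smallest eigenvalue of $H^{-1}H_S$ in the same way as the rank does in an unregularized problem. The M-IHS can therefore be tuned from its own sketch at every sketch size. We found the exact asymptotic worst-case rate of this tuning, and the threshold beyond which a doubly sketched estimate becomes unsafe.

Theorem 2 guarantees convergence but not speed, and its constants have not been optimized. The proofs use Gaussianity and exact sub-solvers. They do not cover randomized orthonormal or sparse sketches, or the inexact schemes of [1].

## Appendix A: Proof of Lemma 3

We use the standard leave-one-out argument. Let $g_j$ be the columns of $G$, and define

$$P_j=\Big(I+\sum_{l\ne j}g_lg_l^T/\Lambda_l\Big)^{-1},\qquad q_j=g_j^TP_jg_j,\qquad\bar\gamma=1-\mathbb E\hat\beta.$$

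A Schur complement gives $Q_{jj}=1/(q_j+\Lambda_j)$, so

$$m\hat\beta=\sum_j\frac{q_j}{q_j+\Lambda_j}.\tag{13}$$

Replacing one row of $S$ changes $m\hat\beta$ by at most one. The Efron–Stein inequality gives $\operatorname{Var}\hat\beta\le1/(2m)$. Hence $\hat\beta\to\beta_0$ is equivalent to $\bar\gamma\to\gamma$.

Given $P_j$, the variable $q_j$ has mean $\operatorname{tr}P_j/m$ and variance at most $2/m$. Also $0\le\operatorname{tr}P_j-D\le1$. It follows that $\mathbb E|q_j-\bar\gamma|\le4/\sqrt m$. Since

$$\left|\frac{q_j}{q_j+\Lambda_j}-\frac{\bar\gamma}{\bar\gamma+\Lambda_j}\right|\le\frac{|q_j-\bar\gamma|}{\bar\gamma+\Lambda_j},$$

equation (13) yields

$$\big|m(1-\bar\gamma)-\mathbf{sd}_{\lambda/\bar\gamma}(A)\big|\le\frac4{\bar\gamma\sqrt m}\,\mathbf{sd}_{\lambda/\bar\gamma}(A).\tag{14}$$

Multiplying the regularization parameter by $c\ge1$ reduces the statistical dimension by a factor of at most $c$. So $\bar\gamma\to\gamma$ and (14) imply $\mathbf{sd}_{\lambda/\gamma}(A)/m\to\beta_0$.

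Conversely, assume this last limit, and suppose that $\bar\gamma\to\gamma_1$ along a subsequence. If $\gamma_1>\gamma$, then (14) and monotonicity give $1-\gamma_1\ge\beta_0$, a contradiction. If $\gamma_1<\gamma$, apply Jensen's inequality to (13), using $\mathbb Eq_j\le\bar\gamma+1/m\le\gamma$ for large $m$. This gives $m(1-\bar\gamma)\le\mathbf{sd}_{\lambda/\gamma}(A)$, so $1-\gamma_1\le\beta_0$, again a contradiction. Therefore $\bar\gamma\to\gamma$. ∎
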